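# SMOOTHNESS VERSUS STABILITY FOR NONCONVEX LIPSCHITZ FUNCTIONS: A PROXIMAL AVERAGE PERSPECTIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hare [SIAM J. Optim., 20 (2009), pp. 650–666] used two Moreau envelopes to average nonconvex functions, and studied the stability of the resulting gradient in the variable and the weight. We ask how stable a smoothing can be when the functions themselves are perturbed. Consider any rule that approximates each 1-Lipschitz function on $\mathbb R^n$ within $\varepsilon$ by a function with $(L/\varepsilon)$-Lipschitz gradient, and under which an $s$-Lipschitz perturbation moves that gradient by at most $Ks$, where $L,K\ge1$. On convex functions the Moreau envelope has $L=K=1$. Without convexity, we show that every rule satisfies $L^3K\ge c\sqrt n/\log n$, and that a tempered version of Hare's average achieves $K=7+240\sqrt n/L$ for each $L\ge32$. For rules whose gradients lie within $1/n$ of the Goldstein $\varepsilon$-subdifferential, as ours do, we prove $LK\ge c\sqrt n/(\log n)^{3/2}$. This determines their trade-off up to a logarithmic factor. In infinite-dimensional Hilbert space, the best Hölder exponent for the dependence of the gradient on the function is exactly $1/2$.

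**Key words.** proximal average, Moreau envelope, Lasry–Lions regularization, nonconvex, Goldstein subdifferential, sensitivity analysis

**AMS subject classifications.** Primary: 49J52, 90C31; Secondary: 90C26, 46T20, 60K35

## 1. Introduction.

All functions in this paper are real-valued, and $\mathbb R^n$, $n\ge2$, carries the Euclidean norm. We write $\operatorname{lip}f$ for the global Lipschitz constant of $f$, and $\mathcal L_n$ for the set of $f:\mathbb R^n\to\mathbb R$ with $\operatorname{lip}f\le1$. The letters $c,C$ denote positive absolute constants that may change from line to line.

The proximal average deforms one convex function into another [4]. Hare [13] carried it to nonconvex functions by means of the Moreau envelope
$$e_rf(x):=\inf_y\Big\{f(y)+\frac r2|y-x|^2\Big\}.$$
His NC-proximal average is
$$\mathcal{PA}_r(x,\lambda):=-e_{r+\lambda(1-\lambda)}\big(-(1-\lambda)e_rf_0-\lambda e_rf_1\big)(x).\tag{1}$$
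Under hypotheses on the proximal mappings of $f_0$ and $f_1$, he showed that $\nabla_x\mathcal{PA}_r$ is locally Lipschitz in $x$ and in $\lambda\in(0,1)$ [13, Thm. 4.6]. Hare and Planiden [14] treated several functions, and Chen, Wang, and Planiden [8] studied the version with equal prox-parameters.

In sensitivity analysis the functions vary too. For convex functions this costs nothing. If $p$ and $p'$ are the proximal points of convex $f$ and $g$ at $x$, strong convexity gives $r|p-p'|^2\le(f-g)(p')-(f-g)(p)$. Hence
$$|\nabla e_rf(x)-\nabla e_rg(x)|\le\operatorname{lip}(f-g).\tag{2}$$
We ask whether (1), or any other construction, gives a nonconvex analogue of (2).

**Definition 1.1** (smoothing method). A *smoothing method* with accuracy $\varepsilon>0$ and smoothness $L\ge1$ is any map $S$ that assigns to each $f\in\mathcal L_n$ a differentiable function $Sf$ with
$$\sup|Sf-f|\le\varepsilon,\qquad \operatorname{lip}\nabla Sf\le L/\varepsilon .$$
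Its *modulus of stability* is
$$\omega_S(s):=\sup\{\operatorname{lip}(Sf-Sg): f,g\in\mathcal L_n,\ \operatorname{lip}(f-g)\le s\}.$$
For $K\ge1$, the method is *$K$-stable* if $\omega_S(s)\le Ks$ for all $s\ge0$. It is *faithful* if $\nabla Sf(x)$ always lies within $1/n$ of $\partial_\varepsilon f(x)$.

Here $\partial_\varepsilon f(x)$ is the Goldstein subdifferential [12], the convex hull of the Clarke subgradients of $f$ on the closed ball of radius $\varepsilon$ about $x$. Faithfulness ensures that stationary points of $Sf$ are approximately stationary for $f$ in Goldstein's sense. Conjugating $S$ by the rescaling $f\mapsto tf(\cdot/t)$ changes $\varepsilon$ at will and preserves $L$, $\omega_S$, and faithfulness. Accuracy, smoothness, and $\omega_S$ are defined in the same way on any Hilbert space.

Two classical methods frame the problem.

**Theorem 1.2** (see [16, 2] and [10]).

i. *On any Hilbert space, $Sf=-e_{2r}(-e_rf)$ is a smoothing method with $\varepsilon=1/(2r)$ and $L=1$.*

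ii. *On $\mathbb R^n$, averaging over balls of radius $\varepsilon$ is a faithful, $1$-stable smoothing method with $L\le C\sqrt n$.*

Our main result shows that no method combines the advantages of these two, and it measures the loss.

**Theorem 1.3** (smoothness versus stability).

i. *For all $\varepsilon>0$ and $L\ge32$ there is a faithful smoothing method on $\mathbb R^n$ with accuracy $\varepsilon$ and smoothness $L$ that is $(7+240\sqrt n/L)$-stable.*

ii. *Every faithful $K$-stable smoothing method on $\mathbb R^n$ satisfies $LK\ge c\sqrt n/(\log n)^{3/2}$.*

iii. *Every $K$-stable smoothing method on $\mathbb R^n$ satisfies $L^3K\ge c\sqrt n/\log n$.*

Thus for fixed $L\ge32$ the best stability constant among all methods is $\sqrt n$, up to a logarithmic factor. Among faithful methods it is $1+\sqrt n/L$, up to a logarithmic factor, uniformly in $L\ge32$. In infinite dimensions no method is Lipschitz stable, and the optimal Hölder exponent is $1/2$ (Theorem 4.4).

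The closest earlier results concern restricted classes of methods. Duchi, Bartlett, and Wainwright [10] showed that the factor $\sqrt n$ in Theorem 1.2 cannot be avoided by convolution. Kornowski and Shamir [15] showed that, up to logarithms and under a mild invariance assumption, it cannot be avoided with polynomially many local oracle queries. Neither bound restricts nonlinear constructions such as (1), which use the whole function. Theorem 1.3 assumes no linearity, symmetry, or computability. A related sensitivity question, for extensions of vector-valued Lipschitz maps, is studied in [9].

Section 2 introduces a tempered form of (1) and proves part i. Section 3 constructs test functions indexed by the vertices of a tree. Section 4 uses them to prove parts ii and iii, and draws consequences for Hilbert spaces and for averages. Section 5 lists what remains open.

## 2. A tempered proximal average.

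Let $G$ be a standard normal vector in $\mathbb R^n$. For $r,\tau>0$ put $\sigma=\sqrt{\tau/r}$ and
$$e_r^\tau f(x):=-\tau\log\mathbb E\exp\big(-f(x+\sigma G)/\tau\big).$$
This is the Hopf–Cole, or soft, Moreau envelope; see [7, 18]. It preserves order and commutes with translations and with the addition of constants, so it maps $\mathcal L_n$ into itself. The function $e_r^\tau f-\frac r2|\cdot|^2$ is concave, since logarithmic Laplace transforms are convex.

**Definition 2.1** (tempered proximal average). For $f_0,f_1\in\mathcal L_n$ and $\lambda\in[0,1]$ let
$$A_{f_0,f_1}(x,\lambda):=-e_{2r}^\tau\big(-(1-\lambda)e_r^\tau f_0-\lambda e_r^\tau f_1\big)(x).$$

As in (1), the outer prox-parameter exceeds the inner one. We use two standard inequalities. The first is Gaussian concentration [5, Thm. 5.5]:
$$\mathbb E\,e^{\varphi(G)-\mathbb E\varphi(G)}\le e^{(\operatorname{lip}\varphi)^2/2}.\tag{3}$$
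The second [6, Thm. 4.1] states that if $Y$ has density $e^{-V}$ with $\nabla^2V\succeq\sigma^{-2}I$, then
$$\operatorname{Var}\varphi(Y)\le\sigma^2(\operatorname{lip}\varphi)^2.\tag{4}$$

**Lemma 2.2** (Lipschitz tilts). *Let $G$ be standard normal, in any dimension. Let $\tilde G$ have density $e^W$ with respect to the law of $G$, where $\operatorname{lip}W\le\beta$. If $\operatorname{lip}\varphi\le1$ and $t\ge0$, then*
$$\mathbb P\big(\varphi(\tilde G)>\mathbb E\varphi(G)+t\big)\le e^{\beta^2-t^2/4},\qquad \operatorname{Var}\varphi(\tilde G)\le4\beta^2+8 .$$

*Proof.* Jensen's inequality gives $\mathbb EW(G)\le0$, so $\mathbb Ee^{2W(G)}\le e^{2\beta^2}$ by (3). Also by (3), $\mathbb P(\varphi(G)>\mathbb E\varphi(G)+t)\le e^{-t^2/2}$. The Cauchy–Schwarz inequality gives the first claim. Applying it to $\pm\varphi$ bounds the variance by $\int_0^\infty\min\{1,2e^{\beta^2-s/4}\}\,ds\le4\beta^2+8$. ∎

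**Theorem 2.3** (stability of the tempered average). *Let $\varepsilon>0$ and $L\ge32$. Choose $r=L/(2\varepsilon)$, and choose $\tau$ so that $\sigma=\varepsilon/(8\sqrt n)$. Let $f_0,f_1,g_0,g_1\in\mathcal L_n$, and write $A=A_{f_0,f_1}$, $\lambda_0=1-\lambda$, $\lambda_1=\lambda$. Then*

i. *$|A(x,\lambda)-\sum_i\lambda_if_i(x)|\le\varepsilon$;*

ii. *$\nabla_xA$ is $(L/\varepsilon)$-Lipschitz in $x$ and $4$-Lipschitz in $\lambda$;*

iii. *$|\nabla_xA_{f_0,f_1}-\nabla_xA_{g_0,g_1}|\le(7+240\sqrt n/L)\sum_i\lambda_i\operatorname{lip}(f_i-g_i)$;*

iv. *$\nabla_xA(x,\lambda)$ lies within $2e^{-n}$ of $\sum_i\lambda_i\partial_\varepsilon f_i(x)$.*

*Proof.* Jensen's inequality and (3) give
$$\mathbb Ef(x+\sigma G)-\frac1{2r}\le e_r^\tau f(x)\le\mathbb Ef(x+\sigma G)\qquad(f\in\mathcal L_n).$$
Applying this to the inner and outer envelopes bounds the error in i by $2\sigma\sqrt n+1/r\le\varepsilon$.

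Put $u_i=e_r^\tau f_i$ and $u=\sum_i\lambda_iu_i$. Given $x$, let $Y$ have density proportional to $\exp(u(y)/\tau-|y-x|^2/\sigma^2)$. Given $Y=y$, let $Z_i$ have density $\exp((u_i(y)-f_i(z))/\tau)$ with respect to $N(y,\sigma^2I)$. Gaussian tails justify the differentiations below.

Since $\nabla^2u\preceq rI$ and $r/\tau=\sigma^{-2}$, inequality (4) applies to $Y$. In particular $\operatorname{Cov}Y\preceq\sigma^2I$, so
$$\nabla_x^2A=\frac{4r^2}\tau\operatorname{Cov}Y-2rI$$
has norm at most $2r=L/\varepsilon$. Moreover, for $\varphi$ of at most linear growth,
$$|\nabla_x\mathbb E\varphi(Y)|=\frac2{\sigma^2}\,|\operatorname{Cov}(\varphi(Y),Y)|\le\frac2\sigma\sqrt{\operatorname{Var}\varphi(Y)}.\tag{5}$$
We have $\partial_\lambda A=\mathbb E(u_1-u_0)(Y)$. By (4) and (5) this is $4$-Lipschitz in $x$, which completes ii.

For the remaining claims, write $Y=x+\sigma\tilde G_1/\sqrt2$ and $Z_i=Y+\sigma\tilde G_2$. The pair $(\tilde G_1,\tilde G_2)$ has density $e^W$ with respect to the standard normal law on $\mathbb R^{2n}$, where
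$$W=\big(u(Y)-A(x,\lambda)+u_i(Y)-f_i(Z_i)\big)/\tau .$$
As a function of this pair, $Z_i$ is $\sqrt{3/2}\,\sigma$-Lipschitz. Hence $\operatorname{lip}W\le\beta:=3\sigma/\tau=48\sqrt n/L$.

Let $h_i=g_i-f_i$ and replace $f_i$ by $f_i+th_i\in\mathcal L_n$, $t\in[0,1]$. Then
$$\partial_tA=\sum_i\lambda_i\,\mathbb E\varphi_i(Y),\qquad \varphi_i(y)=\mathbb E[h_i(Z_i)\mid Y=y],$$
and $\varphi_i$ does not depend on $x$. By Lemma 2.2,
$$\operatorname{Var}\varphi_i(Y)\le\operatorname{Var}h_i(Z_i)\le\sigma^2(6\beta^2+12)(\operatorname{lip}h_i)^2 .$$
Thus (5) shows that $\partial_tA$ is Lipschitz in $x$ with constant $(7+5\beta)\sum_i\lambda_i\operatorname{lip}h_i$. Integrating in $t$ proves iii.

Finally, $\nabla_xA=\sum_i\lambda_i\mathbb E\nabla f_i(Z_i)$. Lemma 2.2 with $t=2\beta+2\sqrt n$ shows that, with probability at least $1-e^{-n}$,
$$|Z_i-x|\le\sqrt{3/2}\,\sigma(3\sqrt n+2\beta)\le4\sigma\sqrt n+8/r\le\varepsilon .$$
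The mean of $\nabla f_i(Z_i)$ conditioned on this event lies in $\partial_\varepsilon f_i(x)$. It differs from the unconditional mean by at most $2e^{-n}$. ∎

Since $2e^{-n}\le1/n$, the method $Sf=A_{f,f}(\cdot,\frac12)$ proves part i of Theorem 1.3.

## 3. Test functions indexed by a tree.

To each vertex $y$ of a tree we will attach a function $f_y$, a center $p_y$, and a direction $\psi(y)$ along which $f_y$ increases near $p_y$. Adjacent vertices will have nearby centers, and functions that differ by only $1/D$ in Lipschitz constant. Their directions will differ by the much larger amount $b$, which is roughly $D^{-1/2}$ when $L$ is fixed.

The use of a tree is motivated by the spaces of [1], which embed coarsely in Hilbert space yet admit no slowly varying local averages. No result from [1] is needed.

**Parameters.** Fix a sufficiently small absolute constant $c_0$. For integers $D,m\ge2$ put $\ell_0=\lceil3D\log m\rceil$. We call $D,m$, integers $k,\ell$, and a number $b>0$ *admissible* if
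$$\ell_0\le\ell\le c_0k,\qquad k\le m,\qquad \frac1k\le b^2\le\frac{c_0}{\ell_0},\tag{6}$$
and
$$b^2=1/k\qquad\text{or}\qquad b^2\ell\ge2\log m.\tag{7}$$
Set
$$\kappa=\frac1{200},\quad q=\sqrt{1-b^2},\quad M=\lfloor\kappa^2m\rfloor,\quad R=\frac{\kappa\sqrt k}b,\quad a=\sqrt\ell+\frac1b\sqrt{\frac km}.$$
For small $c_0$, the integers $k,m$ are large, $q^2\ge3/4$, $D\le m$, and $16\ell\le M-1$. Note also that $R\le\kappa k$ and $b^2/2\le1-q\le b^2$.

**Random labels.** Let $\mathbb T$ be the 3-regular tree, with graph distance $d$. Let $\xi:\mathbb T\to\mathbb R^m$ have independent $N(0,I/m)$ increments along edges. Independently, let $\psi:\mathbb T\to\mathbb R^k$ be centered Gaussian with covariance $q^{d(v,w)}I/k$. The joint law of $\psi$ and the increments of $\xi$ is invariant under the automorphisms of $\mathbb T$.

When $\mathbb T$ is rooted at $y$, we write $|w|=d(y,w)$ and $B_y=\{w:|w|\le M+1\}$. If $w'$ is the parent of $w$, then
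$$\xi(w)=\xi(w')+\zeta_w,\qquad \psi(w)=q\psi(w')+b\eta_w .$$
Here $\zeta_w\sim N(0,I/m)$ and $\psi(y),\eta_w\sim N(0,I/k)$, and all these vectors are independent.

**Lemma 3.1** (good labels). *Let $\mathcal G_y$ be the event that the following hold.*

(a) *$|w|/2\le|\xi(w)-\xi(y)|^2\le3|w|/2$ and $|\psi(w)|\le5\sqrt m$ for all $w\in B_y$.*

(b) *$|\psi(w)|\le2$ and $|\langle\psi(w),\psi(y)\rangle-q^{|w|}|\le1/10$ whenever $|w|\le16\ell$.*

(c) *For each subtree $U\subset B_y$ that contains $y$ and has $N\ge m$ edges, and each choice of signs,*
$$\Big|\sum_{w\in U\setminus\{y\}}\pm\zeta_w\Big|\le\frac{5N}{\sqrt m},\qquad \Big|\sum_{w\in U\setminus\{y\}}\pm\eta_w\Big|\le\frac{5N}{\sqrt k}.$$

*Then $\mathbb P(\mathcal G_y)\ge1-k^{-2}$.*

*Proof.* We use the standard bounds $\mathbb P(|\chi_j^2/j-1|>t)\le2e^{-jt^2/8}$ for $0<t<1$, and $\mathbb P(\chi^2_j\ge t)\le2^{j/2}e^{-t/4}$. A ball of radius $j$ in $\mathbb T$ has at most $3\cdot2^j$ vertices.

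At a given vertex, (a) fails with probability at most $3e^{-m/32}$. By polarization, (b) fails with probability at most $Ce^{-ck}$. Since $M\le\kappa^2m$ and $\ell\le c_0k$, the union bound over vertices is at most $Ce^{-ck}$.

Each inequality in (c) fails with probability at most $\mathbb P(\chi_N^2\ge25N)\le2^{N/2}e^{-25N/4}$. There are $2^N$ choices of signs. There are at most $9^N$ subtrees, as each is traced by a walk of length $2N$ from $y$. Since $18\sqrt2\,e^{-25/4}<1/2$, the sum over $N\ge m$ is at most $4\cdot2^{-m}$. The total is below $k^{-2}$ for large $k$. ∎

**The functions.** For $(x,z)\in\mathbb R^m\times\mathbb R^k$ let $\hat z$ be the projection of $z$ onto the ball of radius $R$ about $0$. For $s\in\{-1,0,1\}$ put
$$H^s(w)=s\langle\hat z,\psi(w)\rangle-2|x-\xi(w)|^2 ,$$
and abbreviate $H^{\pm1}$ to $H^\pm$. For finite nonempty $T\subset\mathbb T$ define
$$\Delta_T(x,z)=\max_TH^+-\max_TH^-,\qquad \Phi_T(x,z)=\chi\Big(\frac{\operatorname{dist}(x,\xi(T))}{\kappa\sqrt m}\Big)\Delta_T(x,z),$$
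where $\chi(t)=\min\{1,\max\{2-t,0\}\}$. As a function of $x$, $\Delta_T$ is a difference of two Moreau envelopes.

Now hold the labels fixed and delete each edge of $\mathbb T$ independently with probability $1/D$. Let $\mathcal C_y$ be the component of $y$, and let $T_y=\{w\in\mathcal C_y:d(y,w)\le M\}$. Define
$$F_y:=\mathbb E_{\rm del}\,\Phi_{T_y},$$
where the expectation is over the deletions only. It is a finite convex combination.

**Lemma 3.2** (localization of maximizers). *Assume $\mathcal G_y$, and fix $(x,z)$ with $|x-\xi(y)|\le4\kappa\sqrt m$. Outside an exceptional set of deletions of probability at most $m^{-2}$, every subtree $T$ with $y\in T\subset\mathcal C_y\cap B_y$ has the following properties.*

i. *Every maximizer $w$ of $H^+$, $H^0$, or $H^-$ on $T$ has $|w|\le16\ell$.*

ii. *If $w^\pm$ maximize $H^\pm$ on $T$, then $\min\{|w^+|,|w^-|\}\le7\ell_0$.*

*Proof.* Translate so that $\xi(y)=0$. Give each $w\ne y$ the weight
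$$\nu(w)=4|\langle x,\zeta_w\rangle|+b|\langle\hat z,\eta_w\rangle| .$$
Among the subtrees of $B_y$ containing $y$, let $U$ maximize $\sum_{w\in U\setminus\{y\}}(\nu(w)-\frac12)$. The maximum is nonnegative. If $U$ had $N\ge m$ edges, Lemma 3.1(c) would bound its total weight by $5N(16\kappa+\kappa)<N/2$. Hence $U$ has fewer than $m$ edges. By maximality, a path of length $j$ in $B_y$ that starts in $U$ and immediately leaves it adds weight at most $j/2$.

The tree $U$ does not depend on the deletions. Each of its vertices at depth $\ell_0$ lies in $\mathcal C_y$ with probability $(1-1/D)^{\ell_0}\le m^{-3}$. So, outside a set of probability $m^{-2}$, every vertex of $U\cap\mathcal C_y$ has depth less than $\ell_0$. Assume this from now on.

Put $h(w)=\langle\hat z,\psi(w)\rangle$ and $Z(w)=4\langle x,\xi(w)\rangle$. After dropping the constant $-2|x|^2$,
$$H^s(w)=sh(w)+Z(w)-2|\xi(w)|^2 .$$
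For $w\in T$, let $u$ be the last vertex of $U$ on the path from $y$ to $w$, and let $j=d(u,w)$. Then
$$|Z(w)-Z(u)|+|h(w)-q^jh(u)|\le j/2,\qquad j\le2|\xi(w)|^2\le3\ell_0+3j .$$
Therefore
$$-3\ell_0-\frac{7j}2\ \le\ H^s(w)-Z(u)-sq^jh(u)\ \le\ -\frac j2 .\tag{8}$$
If $w$ maximizes $H^s$, comparison with $u$ gives
$$j/2\le3\ell_0-s(1-q^j)h(u).\tag{9}$$
Also $|h(u)|\le2R\le2\kappa k$.

If $b^2=1/k$, then $(1-q^j)|h(u)|\le2\kappa j\le j/4$, and (9) gives $j\le12\ell_0$. In the other case of (7) we have $q^\ell\le1/m$, so $q^\ell|h(u)|\le1$. If then $j>\ell$, use (8) to compare $w$ with its ancestor at distance $\ell$ beyond $u$. This gives $j/2\le1+3\ell_0+7\ell/2$, so $j\le15\ell$. In both cases $|w|\le16\ell$, proving i.

For ii, let $u^\pm,j^\pm$ correspond to $w^\pm$, and suppose that both $|w^\pm|>7\ell_0$. Then $j^\pm>6\ell_0$, and (9) forces $h(u^+)<0<h(u^-)$. By (8),
$$Z(u^-)-3\ell_0<H^+(u^-)\le H^+(w^+)<Z(u^+)-3\ell_0,$$
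$$Z(u^+)-3\ell_0<H^-(u^+)\le H^-(w^-)<Z(u^-)-3\ell_0 .$$
These two lines contradict each other. ∎

**Proposition 3.3** (test functions). *There is an absolute constant $\alpha\in(0,1)$ with the following property. For admissible parameters, put $p_y=(a\xi(y),0)$ and $\rho=R/2$. There are $C^\infty$ functions $f_y$ on $\mathbb R^m\times\mathbb R^k$ such that, on $\mathcal G_y$,*

i. *$\operatorname{lip}f_y\le1$;*

ii. *$\langle\nabla_zf_y,\psi(y)\rangle\ge\alpha$ on the open ball of radius $\rho$ about $p_y$;*

iii. *$\operatorname{lip}(f_y-f_{y'})\le1/D$ for each neighbor $y'$ of $y$ for which $\mathcal G_{y'}$ holds.*

*Moreover, $f_y(p_y+\cdot)$ is determined by $(\xi(w)-\xi(y),\psi(w))_{w\in B_y}$. The rule that determines it commutes with automorphisms of $\mathbb T$ and is continuous for the seminorm $\operatorname{lip}$.*

*Proof.* Assume $\mathcal G_y$, and measure gradients by $\|\nabla\Phi\|=|\nabla_x\Phi|/a+|\nabla_z\Phi|$. On $B_y$ we have $|\xi(w)-\xi(y)|\le2\kappa\sqrt m$. Hence every $\Phi_T$ with $T\subset B_y$ vanishes where $|x-\xi(y)|>4\kappa\sqrt m$, and we need only consider points covered by Lemma 3.2.

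The functions $\Phi_T$ are locally Lipschitz. At almost every point, with $w^\pm$ maximizing $H^\pm$ on $T$,
$$\nabla_x\Delta_T=4\big(\xi(w^+)-\xi(w^-)\big),\qquad \nabla_z\Delta_T=J^{\top}\big(\psi(w^+)+\psi(w^-)\big).\tag{10}$$
Here $J$, the Jacobian of $z\mapsto\hat z$, has norm at most one. Also
$$2\langle\hat z,\psi(w^-)\rangle\le\Delta_T\le2\langle\hat z,\psi(w^+)\rangle .$$
The cutoff factor is $1/(\kappa\sqrt m)$-Lipschitz, and $a=\sqrt\ell+R/(\kappa\sqrt m)$. Lemma 3.1(a) therefore gives $\|\nabla\Phi_{T_y}\|\le C\sqrt m$ for all deletions. Lemmas 3.1 and 3.2(i) give $\|\nabla\Phi_{T_y}\|\le C$ for nonexceptional deletions. Averaging yields $\|\nabla F_y\|\le C$.

Suppose $|x-\xi(y)|<\kappa\sqrt m$ and $|z|<R$. Then the cutoff factor is $1$ and $J=I$. For nonexceptional deletions, (10), Lemma 3.1(b), and both parts of Lemma 3.2 give
$$\langle\nabla_z\Phi_{T_y},\psi(y)\rangle\ge q^{7\ell_0}-\tfrac15\ge\tfrac45-7c_0 .$$
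The exceptional deletions change the average by at most $Cm^{-3/2}$. Hence $\langle\nabla_zF_y,\psi(y)\rangle\ge1/2$ almost everywhere in this region.

Now let $y'$ be a neighbor of $y$ and assume $\mathcal G_{y'}$. Suppose the edge $yy'$ is retained and the deletions are not exceptional for $y$. Then Lemma 3.2, rooted at $y$, applies to both $T_y$ and $T_{y'}$. These trees agree up to depth $M-1\ge16\ell$, so each $H^s$ has the same maximizers on both. Thus $\Phi_{T_y}=\Phi_{T_{y'}}$ near the point in question. The edge is deleted with probability $1/D$, and even then both gradients have norm at most $C$ unless the deletions are exceptional for $y$ or $y'$. Therefore
$$\|\nabla F_y-\nabla F_{y'}\|\le C/D+Cm^{-3/2}\le C/D\quad\text{almost everywhere}.$$

To obtain $f_y$, divide $F_y(x/a,z)$ by a large absolute constant and convolve with a fixed smooth probability density supported in the ball of radius $\rho$. Since $a\kappa\sqrt m\ge R=2\rho$, properties i–iii follow. The construction commutes with automorphisms of $\mathbb T$ and with translations of $\xi$. Finally, $F_y$ depends continuously on the labels in the uniform norm, and convolution turns this into continuity for $\operatorname{lip}$. ∎

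## 4. Limits of stability.

We keep the notation of section 3. Call a family of random functions $g_y:\mathbb R^k\to\mathbb R$, $y\in\mathbb T$, *equivariant* if

- $g_y(0)=0$, and $\operatorname{lip}g_y$ is bounded by a deterministic number;
- $g_y$ is obtained from $(\xi(w)-\xi(y),\psi(w))_{w\in B_y}$ by a Borel rule that commutes with automorphisms.

The next lemma shows that such a family cannot follow the directions $\psi(y)$ with steps much smaller than $b$. It is in the spirit of Ball's Markov type inequality [3]. Its proof uses a second moment computation of the kind familiar from broadcasting on trees [11].

**Lemma 4.1** (a Poincaré inequality on the tree). *Let $(g_y)$ be equivariant, and put $\Omega^2=\mathbb E[\operatorname{lip}(g_y-g_{y'})^2]$ for adjacent $y,y'$. Let $G$ be standard normal in $\mathbb R^k$, independent of the labels. For $t>0$ and $\sigma=3tb$,*
$$\mathbb E\big[g_y(\sigma G+t\psi(y))-g_y(\sigma G-t\psi(y))\big]\le Ct\,\Omega/b .\tag{11}$$

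*Proof.* Fix $s\in\{t,-t\}$. By equivariance, $I_j:=\mathbb E\,g_y(\sigma G+s\psi(v))$ depends only on $j=d(y,v)$. For $j>M+1$, let $v_0$ be the ancestor of $v$ at depth $M+1$. Then
$$\psi(v)=q^{j-M-1}\psi(v_0)+\sqrt{1-q^{2(j-M-1)}}\,\psi',$$
where $\psi'\sim N(0,I/k)$ is independent of the labels on $B_y$. So $I_j$ converges as $j\to\infty$, and the limit is the same for $s=t$ and $s=-t$. Since $\sum_jq^j\le2/b^2$, it suffices to prove
$$|I_j-I_{j+1}|\le C\Omega\,tb\,q^j .\tag{12}$$

Let $V$ be the set of $2^j$ vertices at distance $j$ from $y$ and $j+1$ from $y'$. Define
$$\mu=2^{-j}\sum_{v\in V}N(s\psi(v),\sigma^2I),\qquad \gamma=\mathbb E[\mu\mid\psi(y)]=N(sq^j\psi(y),\varsigma^2I),$$
where $\varsigma^2=\sigma^2+t^2(1-q^{2j})/k\le10t^2b^2$. Define $\mu',\gamma'$ by exchanging $y$ and $y'$. Then
$$2|I_j-I_{j+1}|=\Big|\mathbb E\int(g_y-g_{y'})\,d(\mu-\mu')\Big|\le\Omega\,\big(\mathbb E\,W_1(\mu,\mu')^2\big)^{1/2},\tag{13}$$
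where $W_1(\mu,\mu')=\sup\{\int\varphi\,d(\mu-\mu'):\operatorname{lip}\varphi\le1\}$. Since $\gamma'$ is a translate of $\gamma$,
$$\mathbb E\,W_1(\gamma,\gamma')^2\le2t^2q^{2j}(1-q)\le2t^2b^2q^{2j}.$$
By the Cauchy–Schwarz inequality and (4),
$$W_1(\mu,\gamma)^2\le\varsigma^2X,\qquad X:=\int\Big(\frac{d\mu}{d\gamma}\Big)^2d\gamma-1 .$$
The same holds for $\mu',\gamma'$. In view of (13), it remains to show that $\mathbb EX\le Cq^{2j}$.

Condition on $\psi(y)$. Let $\pi_v$ be the density of $N(s\psi(v),\sigma^2I)$, and let $\pi$ be the density of $\gamma$. Suppose that the paths from $y$ to $v,v'\in V$ share exactly $i$ edges. This occurs for at most a fraction $2^{-i}$ of the pairs. The conditional cross-covariance of $s\psi(v)$ and $s\psi(v')$ is $\delta_iI$, where
$$\delta_i=t^2\big(q^{2(j-i)}-q^{2j}\big)/k\le t^2b^2\,i\,q^{2(j-i)}/k .$$
The conditional mean of $\pi_v(z)\pi_{v'}(z)$ is the density at $(z,z)$ of a Gaussian pair with marginals $\gamma$ and correlation $\delta_i/\varsigma^2$ in each coordinate. A Gaussian integral, together with $\varsigma^2-\delta_i\ge\sigma^2$, gives
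$$\mathbb E\int\frac{\pi_v\pi_{v'}}\pi\,dz=\Big(1-\frac{\delta_i}{\varsigma^2}\Big)^{-k}\le e^{k\delta_i/\sigma^2}\le\exp\Big(\frac i9\,q^{2(j-i)}\Big).$$
Using $e^\theta-1\le\theta e^\theta$ and $q^2\ge3/4$, we obtain
$$\mathbb EX\le q^{2j}\sum_{i\ge0}\frac i9\Big(\frac23e^{1/9}\Big)^i\le Cq^{2j}.$$
This proves (12). ∎

Next we remove any dependence of the method on the choice of origin. The device is averaging with an invariant mean, as in [17].

**Lemma 4.2** (translation invariance). *Every smoothing method satisfies $\operatorname{lip}Sf\le4L$. Given $S$, there is a method $\bar S$ with the same $\varepsilon$ and $L$ that commutes with translations, satisfies $\omega_{\bar S}\le\omega_S$, and is faithful if $S$ is.*

*Proof.* Taylor's formula on a segment of length $\varepsilon$ gives $|\nabla Sf|\le3+L/2\le4L$. Let $\mathfrak m$ be a translation-invariant mean on the bounded functions on the abelian group $\mathbb R^n$, and put
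$$\bar Sf(x)=\mathfrak m_v\big[S(f(\cdot-v))(x+v)\big].$$
The bracket lies within $\varepsilon$ of $f(x)$. Its gradient in $x$ is bounded and $(L/\varepsilon)$-Lipschitz, uniformly in $v$. Hence $\bar Sf$ is differentiable, and its gradient is the mean of these gradients. A mean preserves membership in closed convex sets, which gives the bounds and faithfulness. Invariance of $\mathfrak m$ gives commutation with translations. ∎

**Proposition 4.3** (lower bounds for the modulus). *Let $S$ be a smoothing method on $\mathbb R^n$ with smoothness $L$, such that $\omega_S(s)\to0$ as $s\to0$. Let $D\ge2$ be an integer.*

i. *If $S$ is faithful and $L^2D(\log n)^2\le cn$, then $\omega_S(1/D)\ge c/\sqrt{D\log n}$.*

ii. *If $L^4D\log n\le cn$, then $\omega_S(1/D)\ge c/(L\sqrt{D\log n})$.*

*Proof.* By Lemma 4.2 we may assume that $S$ commutes with translations. Put $m=\lfloor n/2\rfloor$. For a large absolute constant $C_1$, choose

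- in case i: $k=m$, $\ b^2=c_0/\ell_0$, $\ \ell=\lceil2b^{-2}\log m\rceil$;
- in case ii: $\ell=\ell_0$, $\ k=\lceil C_1L^2\ell_0\rceil$, $\ b^2=1/k$.

If the constant in the hypotheses is small enough, then $n$ is large and these parameters are admissible. Rescale $S$ so that $\varepsilon=\rho/2$ in case i and $\varepsilon=\alpha\rho/20$ in case ii. In both cases $c\sqrt k/b\le\varepsilon\le k$.

Regard the functions $f_y$ of Proposition 3.3 as functions on $\mathbb R^n$ that ignore the last $n-m-k$ coordinates. Define
$$g_y(z)=Sf_y\big(p_y+(0,z)\big)-Sf_y(p_y)\quad\text{on }\mathcal G_y,$$
and $g_y=0$ otherwise. This family is equivariant. Its measurability follows from the continuity statement in Proposition 3.3 and the assumption on $\omega_S$.

On $\mathcal G_y\cap\mathcal G_{y'}$ we have $|p_y-p_{y'}|\le2a$, so
$$\operatorname{lip}(g_y-g_{y'})\le\omega_S(1/D)+2aL/\varepsilon .$$
On the complement, which has probability at most $2k^{-2}$, the left side is at most $8L$. Since $a\ge1$ and $\varepsilon\le k$,
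$$\Omega\le\omega_S(1/D)+\frac{CaL}\varepsilon\le\omega_S(1/D)+Cb\Big(L\sqrt{\frac\ell k}+\frac L{b\sqrt m}\Big).\tag{14}$$

We claim that $\Omega\ge cb$. In case i, faithfulness and Proposition 3.3(ii) give
$$\langle\nabla g_y(0),\psi(y)\rangle\ge\alpha-2/n\ge\alpha/2\quad\text{on }\mathcal G_y .\tag{15}$$
Dividing (11) by $2t$ and letting $t\to0$ proves the claim.

In case ii take $t=\rho/10$, so that $\varepsilon=\alpha t/2$ and $\sigma=3t/\sqrt k$. If $\mathcal G_y$ holds and $|G|\le2\sqrt k$, both points $\sigma G\pm t\psi(y)$ have norm at most $8t<\rho$. Proposition 3.3(ii) and the accuracy of $S$ then show that the difference in (11) is at least $2\alpha t-2\varepsilon=\alpha t$. On the rest of $\mathcal G_y$ it is at least $-4t-2\varepsilon\ge-5t$, and off $\mathcal G_y$ it is zero. Since $\mathbb P(|G|>2\sqrt k)\le2^{k/2}e^{-k}$, its expectation is at least $\alpha t/2$. The claim again follows from (11).

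It remains to check that the bracket in (14) is small. In case i it is at most $2L\sqrt{\ell/m}\le CL\sqrt{D/n}\,\log n$. In case ii it is at most
$$C_1^{-1/2}+C\big(C_1L^4D\log n/n\big)^{1/2}.$$
Take $C_1$ large, and then the constant in the hypotheses small. Then (14) and the claim give $\omega_S(1/D)\ge cb$, which is the assertion in each case. ∎

*Proof of Theorem 1.3.* Part i was proved in section 2. Let $S$ be $K$-stable, so that $\omega_S(1/D)\le K/D$.

Suppose $S$ is faithful, and take $D=\lceil CK^2\log n\rceil$ with $C$ large. The conclusion of Proposition 4.3(i) fails, so its hypothesis on $D$ fails. Thus $L^2K^2(\log n)^3\ge cn$, which is part ii.

In general take $D=\lceil CL^2K^2\log n\rceil$. The conclusion of Proposition 4.3(ii) fails, so $L^6K^2(\log n)^2\ge cn$. This is part iii. ∎

**Theorem 4.4** (the optimal Hölder exponent). *On an infinite-dimensional Hilbert space, every smoothing method with smoothness $L$ satisfies*
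$$\omega_S(s)\ge\frac cL\sqrt{\frac s{\log(1/s)}}$$
*for all sufficiently small $s>0$. The method $Sf=-e_{2r}(-e_rf)$ satisfies $\omega_S(s)\le17\sqrt s$. Hence, for $\theta\in(0,1]$, a method with $\omega_S(s)=O(s^\theta)$ as $s\to0$ exists if and only if $\theta\le1/2$.*

*Proof.* The first claim is trivial unless $\omega_S(s)\to0$. Let $P$ be the orthogonal projection onto an $n$-dimensional subspace. Restricting $S(f\circ P)$ to that subspace defines a method on $\mathbb R^n$ with the same $\varepsilon$ and $L$, and with no larger modulus. Apply Proposition 4.3(ii) with $D=\lceil1/s\rceil$ and $n=D^2$.

For the second claim, let $f,g$ be 1-Lipschitz with $\operatorname{lip}(f-g)\le s$, where we may assume $0<s\le2$. Fix $x_0$, and add a constant to $g$ so that $f(x_0)=g(x_0)$. For a 1-Lipschitz function, the infimum defining $e_r$ may be restricted to a ball of radius $2/r$. So $Sf(x)$ is a supremum of infima involving only the values of $f$ within $3/r$ of $x$. Hence $\varphi=Sf-Sg$ satisfies $|\varphi|\le4s/r$ within $1/r$ of $x_0$. By Theorem 1.2, $\operatorname{lip}\nabla\varphi\le4r$. Taylor's formula with step $\delta=\sqrt s/(2r)$ gives
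$$|\nabla\varphi(x_0)|\le\frac{8s}{r\delta}+2r\delta=17\sqrt s .\qquad∎$$

We return to averages. Formula (1) treats $f_0$ and $f_1$ separately before combining them. One might instead form the arithmetic average and then smooth it. The next result shows that this loses dimension-free stability in $\lambda$, whatever method of bounded smoothness is used.

**Corollary 4.5** (smoothing the arithmetic average). *Let $S$ be a smoothing method on $\mathbb R^n$ with smoothness $L$, and let $K\ge1$. Suppose that*
$$\lambda\mapsto\nabla S\big((1-\lambda)f_0+\lambda f_1\big)(x)$$
*is $K$-Lipschitz on $[0,1]$ for all $f_0,f_1\in\mathcal L_n$ and all $x$. Then $L^3K\ge c\sqrt n/\log n$. If $S$ is faithful, then $LK\ge c\sqrt n/(\log n)^{3/2}$.*

*Proof.* The method $S'f=2S(f/2)$ has accuracy $2\varepsilon$ and smoothness $4L$. Let $f,g\in\mathcal L_n$ with $\operatorname{lip}(f-g)\le s$, where $0<s\le1$. Put $f_0=f/2$ and $f_1=f/2+(g-f)/(2s)$, both in $\mathcal L_n$. Their average with weight $\lambda=s$ is $g/2$, so $\operatorname{lip}(S'f-S'g)\le2Ks$. Passing through $(f+g)/2$ covers $1<s\le2$. Thus $S'$ is $2K$-stable, and Theorem 1.3(iii) applies.

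If $S$ is faithful, then $S'$ is faithful with $2/n$ in place of $1/n$. This only replaces $\alpha-2/n$ by $\alpha-4/n$ in (15), so the proof of Theorem 1.3(ii) applies too. ∎

By Theorem 2.3(ii), the corresponding constant for the tempered proximal average is at most $4$ in every dimension.

## 5. Conclusions.

The convex estimate (2) has no dimension-free analogue for nonconvex Lipschitz functions. Among faithful methods, the product of smoothness and stability is at least $\sqrt n$ up to a logarithmic factor, and the tempered proximal average attains $C\sqrt n$ throughout the range $32\le L\le32\sqrt n$. The lower bounds evaluate $S$ only on $C^\infty$ functions. They therefore persist for methods defined only on the lower-$C^2$, or prox-regular, members of $\mathcal L_n$.

Two gaps remain. First, we do not know whether the logarithms in Theorems 1.3 and 4.4 can be removed. Second, when $L$ grows with $n$, our bound for arbitrary methods involves $L^3K$ rather than $LK$. It is open whether giving up faithfulness can really improve the trade-off in that range.

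We also make no claim that the tempered average can be evaluated efficiently. For bounded $L$, the results of [15] indicate that it cannot be in the local oracle model.
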